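# Sharp Recovery Thresholds beyond Node Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weak recovery in $\mathbb Z_2$ synchronization and the stochastic block model when an adversary may change the observations on an unknown graph, the *shape* of the corruption. Corrupting few nodes is known to leave the recovery threshold $\sigma=1$ in place. We ask what happens for other shapes.

Our main result is a polynomial-time algorithm for $\mathbb Z_2$ synchronization against an oblivious adversary. It succeeds whenever $\sigma>\kappa$, where $\kappa$ is the factorization norm of a mask that vanishes on the shape. With matching low-degree lower bounds, this places the computational threshold at exactly $2$ for shapes of treewidth $o(n)$, and at exactly $2^r$ for unions of $r$ such shapes. The information-theoretic threshold for these shapes remains $1$. For highly symmetric shapes, the computational threshold is the value of an explicit semidefinite program.

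We also show, in the low-degree model, that node and sparse entry corruptions are essentially the only shapes that preserve the threshold $1$. For adaptive adversaries and the sparse block model, we handle small treewidth at a constant multiple of the Kesten–Stigum threshold.

## 1 Introduction

Community detection asks for hidden labels given noisy observations of pairs. We consider its two standard models.

**Definition 1.1 (Models and weak recovery).** Let $x\in\{\pm1\}^n$.

- In *$\mathbb Z_2$ synchronization*, $Y^0=\frac{\sigma}{n}xx^\top+W$. Here $W$ is a GOE matrix: it is symmetric, with independent entries $N(0,1/n)$ above the diagonal and $N(0,2/n)$ on it.
- In the *stochastic block model* with constant degree $d\ge1$ and bias $\varepsilon$, the vector $x$ is balanced. Each pair $ij$ is an edge independently with probability $(1+\varepsilon x_ix_j)d/n$. With $A$ the adjacency matrix and $J$ the all-ones matrix, we set $Y^0=(A-\frac dnJ)/\sqrt d$, $\sigma=\varepsilon\sqrt d$ and $W=Y^0-\frac\sigma nxx^\top$.

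An estimator $\hat x\in\{\pm1\}^n$ achieves *weak recovery* if $\mathbb E\langle\hat x,x\rangle^2\ge\Omega(n^2)$.

In both models weak recovery is possible, and efficiently so, exactly when $\sigma>1$ [Mas14, MNS15, MNS18, DAM17]. This is the Kesten–Stigum (KS) threshold.

Ding, d'Orsi, Hua and Steurer [DdHS23] showed that every $\sigma>1$ remains efficiently solvable when a small constant fraction of the nodes is corrupted. Such an adversary changes $\Omega(n^2)$ entries, whereas earlier algorithms tolerated about $n^{3/2}$ in the Gaussian model. So the arrangement of the corrupted entries matters as well as their number.

**Definition 1.2 (Corruption and shape).** We observe $Y=Y^0+F$, where $F$ is symmetric and has entries of arbitrary size. In the block model, $Y$ must again come from a graph. The *shape* of $F$ is the graph $\{ij:F_{ij}\ne0\}$. An *$H$-corruption* has its shape inside an isomorphic copy of $H$.

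The adversary is *oblivious* if it chooses $F$ knowing $x$ but not $W$, and *adaptive* if it knows both. The algorithm knows the numerical parameters, but not which entries are corrupted.

Node corruptions are the shapes with a small vertex cover. Many natural errors touch every node: arbitrary behaviour inside hidden small groups, or between neighbours in a hidden planar or low-dimensional geometric graph. These shapes, like node corruptions, have treewidth $o(n)$.

*Which shapes does the KS threshold survive, and what replaces it for the others?*

### 1.1 Results

The answer is governed by the factorization norm, the dual of the Grothendieck norm:
$$\gamma_2(Q)=\min\Big\{\max_i\|a_i\|\cdot\max_j\|b_j\| \;:\; Q_{ij}=\langle a_i,b_j\rangle\Big\}.$$

**Definition 1.3 (Mask).** A *$(\kappa,\mu)$-mask* for a graph $H$ is a symmetric matrix $Q$ that vanishes on the edges of $H$ and satisfies $\gamma_2(Q)\le\kappa$ and $\|J-Q\|_F^2\le\mu n^2$.

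Node corruptions have masks with $\kappa=1$, and graphs of small treewidth have masks with $\kappa=2$ (Claim 4.3). Our main theorem reaches the threshold $\kappa$ with no loss in the constant.

**Theorem 1.4.** For all $\sigma>\kappa\ge1$ there are $\mu>0$ and a polynomial-time algorithm that achieves weak recovery in $\mathbb Z_2$ synchronization under every oblivious corruption whose shape has a $(\kappa,\mu)$-mask.

Our lower bounds use the low-degree model [SW22]. We call a class of corruptions *low-degree hard* at $\sigma$ if the following holds for some $c>0$ and infinitely many $n$. For uniform $x$ and some randomized oblivious adversary in the class, every polynomial $f$ of degree at most $n^c$ satisfies
$$\mathbb E[f(Y)x_1x_2]^2\le n^{-c}\,\mathbb E f(Y)^2 .$$

Let $H$ be a graph on $[k]$, with loops allowed. Call it *$q$-symmetric* if its automorphism group is transitive and every nonzero invariant subspace of $\mathbf 1^\perp$ has dimension at least $q$. Its *blow-up* replaces each vertex by $n/k$ twins. Define the semidefinite program
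$$\vartheta(H)=\max\{s:\ \|sJ/k+F\|_{\rm op}\le1\text{ for some symmetric }F\text{ supported on }H\}.$$

**Theorem 1.5 (Exact thresholds).** Consider $\mathbb Z_2$ synchronization with an oblivious adversary.

1. For unions of $r$ graphs of treewidth $o(n)$, weak recovery takes polynomial time if $\sigma>2^r$, and is low-degree hard if $\sigma<2^r$. The algorithm tolerates treewidth $\tau n$ for a constant $\tau=\tau(\sigma,r)>0$.
2. Let $H_q$ be $q$-symmetric with $\vartheta(H_q)\to\vartheta<\infty$, and let the adversary use the blow-up of $H_q$. For each fixed $\sigma$ and all large $q$, weak recovery takes polynomial time if $\sigma>\vartheta$, and is low-degree hard if $\sigma<\vartheta$.

The next theorem covers all loopless shapes. It shows that the model of [DdHS23], with entry corruptions added, is essentially maximal. Let
$$\mathrm{cover}_D(H)=\min_{B\subseteq[n]}\Big(\frac{|B|}{n}+\frac{e(H-B)}{nD}\Big).$$
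This is small exactly when $H$ is covered by few nodes and far fewer than $nD$ further edges.

**Theorem 1.6 (Dichotomy).** Consider $\mathbb Z_2$ synchronization under $H_n$-corruptions.

1. If $\mathrm{cover}_D(H_n)\to0$ for $D=\sqrt n/\log n$, weak recovery takes polynomial time for every $\sigma>1$, even against an adaptive adversary.
2. If $\mathrm{cover}_D(H_n)\ge\tau$ for $D=\lceil n^{1/2+\xi}\rceil$ and constants $\tau>0$ and $\xi\in(0,\frac12]$, weak recovery is low-degree hard for every $\sigma\le1+\tau/6$.

Finally, the shift for small treewidth is purely computational, and it also occurs in the block model.

**Theorem 1.7 (Adaptive adversaries).** The first two statements hold in both models against an adaptive adversary.

1. For all $\sigma>1$ and $r$ there are $\tau>0$ and $d_0$ such that an inefficient estimator achieves weak recovery under unions of $r$ graphs of treewidth less than $\tau n$. In the block model this requires $d\ge d_0$.
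2. If the shape has a $(\kappa,\mu)$-mask, a polynomial-time algorithm mislabels an expected fraction $O(\kappa\sqrt\mu+\kappa^2/\sigma)$ of the nodes, up to a global sign.
3. Fix $\tau>0$ and $\varepsilon^2d<4^r$, and let $d$ be large. A polynomial-time algorithm for the block model problem in part 1 would find a partition correlated with the communities of a multi-community block model strictly below its KS threshold.

The conclusion of part 3 is conjectured to be impossible [DKMZ11], with low-degree evidence in [SW25]. We do not determine the exact constant for adaptive adversaries or for the sparse block model.

## 2 Related previous work

**Entry and node corruptions.** The KS threshold was reached under edge corruptions in [MS16] for large degree, and in [DdNS22, MRW24] for bounded degree. Optimal accuracy was recently obtained in [HHMRS26]. Node corruptions are treated in [LM22, DdHS23, DHLSS25], and corruptions of a small principal minor in [IS26]. For all of these shapes the threshold stays at $1$ as the corrupted fraction vanishes.

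**Other shapes.** The algorithms of [ABRS20, SM19] tolerate small cliques and tangles. Robust principal component analysis [CSPW11] allows general sparse supports, but does not address noise at the recovery threshold. Monotone adversaries move the information-theoretic threshold [MPW16]. We know of no earlier weak recovery guarantee at constant $\sigma$ for general shapes of treewidth $o(n)$.

**Lower bounds.** Hiding structure in negative spikes below the spectral threshold is an idea from quiet planting [BKW20, BBKMW21]. We use the cumulant bound of [SW22]. Cumulants of random permutations were bounded in [Fér18] and applied to low-degree estimation in [EGV25]. Sharp constants require a bound that also keeps the cancellations in powers of a signed matrix, which we prove here.

## 3 Techniques

Write $\bar x=x/\sqrt n$.

**Why the threshold is $\kappa$.** Suppose the adversary controls the pairs inside $q$ hidden groups of equal size. Let $\Pi$ project onto the span of the restrictions of $x$ to the groups. Subtracting $\frac\sigma2\Pi$ turns the signal into $\frac\sigma2(2\bar x\bar x^\top-\Pi)$. Its nonzero eigenvalues are $\pm\sigma/2$, so the noise hides it when $\sigma<2$.

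Conversely, for a mask $Q$ the matrix $Q\odot\bar x\bar x^\top$ has nuclear norm at most $\kappa$ and is orthogonal to $F$. So the corrupted signal has norm at least about $\sigma/\kappa$, and $Y$ has an outlying eigenvalue when $\sigma>\kappa$.

This does not yet give recovery. If the adversary subtracts $\sigma\Pi$, every outlying eigenvector is nearly orthogonal to $x$. It can also add polynomially many decoy outliers.

**Learning a mask.** We find by convex programming a mask for which $Y\odot Q$ has few large outliers. To keep the sharp constant, this step must use almost all the data, so the mask depends on the noise.

By Grothendieck's inequality, every mask is a scaled average of $4^n$ rank-one sign matrices. We use this to show that overfitting can hide only a constant number of directions. The masked *noiseless* matrix $N$ therefore has $O(1)$ eigenvalues noticeably larger than $1$, and one of their eigenvectors correlates with $x$.

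**Undoing the overfitting.** That eigenvector may be one of the hidden directions, and the data we held out is far too noisy to reveal it directly. Two facts resolve this.

First, even very noisy data gives $\Pi_Sp(N)\Pi_S$ up to error $o(1)$, for any fixed polynomial $p$ and any known subspace $S$ of dimension $o(n)$. Second, we can construct such an $S$ that overlaps *every* outlier of $N$. The main tool is a deflation lemma: once the outliers of $M+W$ are projected away, $M$ itself has norm at most about $1$.

**Comparison with [DdHS23] and [LM22].** The former searches for a principal submatrix of bounded norm that retains the push-out effect. This is a rank-one mask, which cannot increase the norm of the noise. The latter relaxes node deletions to masks of bounded trace norm, at large $\sigma$. Our masks can multiply the norm of the noise by $\kappa$, and most of our work goes into avoiding that loss.

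## 4 Preliminaries and Notations

**Matrices.** We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_4$ for the operator, nuclear and entrywise $\ell_4$ norms, and $\odot$ for the entrywise product. In a matrix identity, $o(1)$ denotes a matrix of operator norm $o(1)$. Probabilistic statements hold with probability $1-o(1)$.

With singular values $s_1\ge s_2\ge\cdots$, define the norm
$$\|A\|_{(R)}=\Big(\frac1R\sum_{i\le R}s_i(A)^2\Big)^{1/2}\le\min\big(\|A\|,\ \|A\|_F/\sqrt R\big).$$
If $U$ has $R$ columns, then $\|AU\|_F\le\sqrt R\,\|A\|_{(R)}\|U\|$. A sequence of matrices is *thin* if $\|A\|=O(1)$ and $\|A\|_F^2=o(n)$.

**Fact 4.1 (Factorization norm, see [LSŠ08]).** The norm $\gamma_2$ is computable by semidefinite programming, dominates every entry, and is submultiplicative under $\odot$. We have $\|A\odot Q\|\le\gamma_2(Q)\|A\|$, and likewise for $\|\cdot\|_*$. By Grothendieck's inequality, if $\gamma_2(Q)\le\kappa$ then $Q=2\kappa\,\mathbb E[st^\top]$ for some random sign vectors $s,t$.

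**Fact 4.2 (GOE).** Let $z(\rho)=\rho+1/\rho$.

1. If $f$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P(f(W)>\mathbb Ef(W)+t)\le e^{-nt^2/4L^2}$.
2. [BvH16] Let $K$ be fixed, with bounded entries and with rows and columns of Euclidean norm at most $a\sqrt n$. Then $\mathbb E\|W\odot K\|\le O(a)+o(1)$.
3. [BN11] We have $\|W\|\to2$. For a unit vector $e$, the spectral measure of $W+\rho ee^\top$ at $e$ converges to a measure $\nu_\rho$. It is supported on $[-2,2]$, apart from an atom of mass $1-\rho^{-2}$ at $z(\rho)$ when $|\rho|>1$. The semicircle law $\nu_0$ satisfies $\int(z(\theta)-t)^{-1}d\nu_0(t)=1/\theta$ for $\theta>1$.

**Claim 4.3.** A graph of treewidth less than $\tau n$ has a set $B$ of at most $\sqrt\tau n$ vertices whose removal leaves components of size at most $\sqrt\tau n$. A union of $r$ such graphs has a $(2^r,3r\sqrt\tau)$-mask.

*Proof.* Root a tree decomposition. Repeatedly take a lowest bag whose subtree holds more than $\sqrt\tau n$ remaining vertices, add the bag to $B$, and discard the vertices of that subtree. There are at most $1/\sqrt\tau$ rounds, which proves the first statement.

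For one graph, use the mask $\mathbf 1_{B^c}\mathbf 1_{B^c}^\top-\sum_C\mathbf 1_C\mathbf 1_C^\top$, where $C$ ranges over the components. For a union, multiply the masks entrywise. ∎

## 5 Reaching the threshold $\sigma=\kappa$

We prove Theorem 1.4 for an arbitrary sequence $\mu=\mu_n\to0$, with all constants depending only on $\sigma$ and $\kappa$. This suffices: if every fixed $\mu$ failed for infinitely many $n$, then so would some sequence $\mu_n\to0$.

**Copies.** A *copy of $M$ at noise level $s$* is a matrix $M+sW+o(1)$ with $W$ GOE. We create copies by Gaussian cloning, as in [BBH18]. Take positive weights $t_j$ with sum $1$ and fresh GOE matrices $G_j$. The matrices
$$Y+G_j/\sqrt{t_j}-\sum_i\sqrt{t_i}\,G_i$$
are independent copies of $\sigma\bar x\bar x^\top+F$ at noise levels $1/\sqrt{t_j}$.

Choose $t_1<1$ with $\sigma\sqrt{t_1}>\kappa$, let $t_0=(1-t_1)/2$, and divide the remaining weight equally. Multiply all copies by $\sqrt{t_1}$, and rename $\sigma$ and $F$ accordingly. The main copy $Y_1$ now has noise level $1$. The other copies have constant noise levels, and that of $Y_0$ does not depend on their number. Write $\sigma=\kappa(1+5\delta)$.

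**Trimming.** Let $Q$ be symmetric with $\gamma_2(Q)\le\kappa$ and $\|J-Q\|_F^2\le an^2$, where $a=o(1)$. Let $I$ be the set of rows of $J-Q$ with squared norm at most $\sqrt an$, so that $|I^c|\le\sqrt an$.

To *trim* $Q$, set it to zero outside $I\times I$. The result has $\gamma_2$ norm at most $\kappa$ and squared distance at most $3\sqrt an^2$ from $J$. It equals $\mathbf 1_I\mathbf 1_I^\top-K$, where $\gamma_2(K)\le\kappa+1$ and every row of $K$ has squared norm $o(n)$.

To *apply* a trimmed $Q$ to an independent copy of $M$, multiply entrywise and fill the entries outside $I\times I$ with fresh noise. By Fact 4.2(2), this gives a copy of $M\odot Q$ at the same noise level.

Let $Q^*$ be the true mask after trimming. It lies in the convex set
$$\mathcal Q=\{Q=Q^\top:\ \gamma_2(Q)\le\kappa,\ \|J-Q\|_F^2\le3\sqrt\mu\,n^2\}.$$
The constants $R,\Lambda$ and the polynomial $p$ of degree $\ell$ are fixed in the analysis.

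> **Algorithm 5.1.** *Input:* independent copies $Y_0,Y_1,Y_2$ and $3\ell$ spare copies.
>
> 1. Minimize $\|Y_0\odot Q\|+\|Y_0\odot Q\|_4$ over $\mathcal Q$, and trim the minimizer to get $Q_0$. Apply $Q_0$ to all other copies. They become copies of $M:=(\sigma\bar x\bar x^\top+F)\odot Q_0$.
> 2. Minimize $\|Y_1\odot Q\|_{(R)}$ over $\mathcal Q$, and trim the minimizer to get $Q_1=\mathbf 1_I\mathbf 1_I^\top-K$. Apply $Q_1$ to the spare copies. They become copies of $N:=M\odot Q_1$.
> 3. Let $S$ be the span of the eigenvectors of $Y_1$ with $|\lambda|>z(1+\delta/2)$, the eigenvectors of $Y_2\odot K$ with $|\lambda|>\delta/2$, and the coordinate vectors outside $I$.
> 4. Form estimates $A_1,A_2,A_3$ of $A:=p(N)\Pi_S$ from disjoint sets of spare copies, replacing each $N^k$ by a product of $k$ distinct copies.
> 5. Choose $e$ uniformly among the top $R$ right singular vectors of $A_1^\top A_2$, and let $y=A_3e$. Output independent signs $\hat x_i$ whose means are $\sqrt n\,y_i/\Lambda$, clipped to $[-1,1]$.

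Both programs are convex, and errors $o(1)$ in their values are harmless. So the algorithm runs in polynomial time.

### 5.1 Proof of correctness

We use three random matrix lemmas, proved in Appendix E. In the first two, $R$ is fixed and the constants in $O(\cdot)$ do not depend on it.

**Lemma 5.2 (Isotropy).** Let $g$ be bounded and Lipschitz. Put $\bar g=\int g\,d\nu_0$ and $G=g(W)-\bar g\,\mathrm{Id}$.

1. For fixed thin $A,B$, we have $\mathbb E\|AGB\|=o(1)$.
2. Let $\mathcal F$ be a fixed family of $e^{O(n)}$ uniformly thin matrices. Then $\|AGB\|_{(R)}\le O(R^{-1/2})+o(1)$ simultaneously for all $A,B\in\operatorname{conv}\mathcal F$.

Since $\|W\|\le3$ with high probability, the lemma also gives high-probability bounds for polynomials $g$.

**Lemma 5.3 (Masked noise).** Fix $\Gamma$, and let $a=o(1)$. Simultaneously for all $K$ with $\gamma_2(K)\le\Gamma$ whose rows and columns have squared norm at most $an$,
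$$\|W\odot K\|_{(R)}\le O(R^{-1/6})+o(1).$$

**Lemma 5.4 (Deflation).** Let $M$ be fixed, symmetric and thin, and let $Y=M+W+o(1)$. Let $\Pi$ project onto the eigenvectors of $Y$ with $|\lambda|>z(1+\delta/2)$. Then $\Pi$ has rank $o(n)$, and
$$\|\Pi^\perp M\Pi^\perp\|\le1+\delta+o(1).$$

We now follow the steps of the algorithm.

**Lemma 5.5.** The matrix $M$ is thin, with $\|M\|\le C$ for a constant $C$ independent of $R$ and $p$.

*Proof.* Let $\Phi(A)=\|A\|+\|A\|_4$. Every $Q$ with $\gamma_2(Q)\le\kappa$ satisfies
$$\Phi((Y_0-F)\odot Q)\le\kappa\,\Phi(Y_0-F)\le C_0$$
for a constant $C_0$. Since $F\odot Q^*=0$, the minimum in step 1 is at most $C_0$. Trimming does not increase it, so $\Phi(F\odot Q_0)\le2C_0$.

The matrix $F$ has at most $\mu n^2$ nonzero entries. By Cauchy–Schwarz, $\|F\odot Q_0\|_F^2\le\sqrt\mu\,n\,\|F\odot Q_0\|_4^2=o(n)$. Finally, $\|\sigma\bar x\bar x^\top\odot Q_0\|_F\le\sigma\kappa$. ∎

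From now on we condition on $Y_0$. Then $M$ is fixed and $Y_1=M+W+o(1)$. Let $P$ project onto the coordinates in $I$.

**Lemma 5.6 (Few outliers).** For a large enough constant $R$, the matrix $N$ has fewer than $R$ eigenvalues above $1+\delta$, and fewer than $R$ below $-1-\delta$.

*Proof.* We have $\|M\odot Q^*\|_F\le\sigma\kappa^2$, and $\|W\odot Q^*\|\le2+o(1)$ by Fact 4.2. Hence
$$\|Y_1\odot Q_1\|_{(R)}\le\|Y_1\odot Q^*\|_{(R)}\le2+O(R^{-1/2})+o(1).\tag{1}$$
On the other hand,
$$Y_1\odot Q_1=N+PWP-W\odot K+o(1).\tag{2}$$

Put $\theta=1+\delta$. Suppose that $U\in\mathbb R^{n\times R}$ consists of orthonormal eigenvectors of $N$ with eigenvalues above $\theta$. The negative case is symmetric. Then $PU=U$, and $U=NU'$ with $\|U'\|\le1$. For matrices with $R$ columns, write $A\approx B$ if $\|A-B\|_F/\sqrt R\le O(R^{-1/6})+o(1)$.

Let $\mathcal F$ consist of the matrices $2\kappa\,M\odot st^\top$ for sign vectors $s,t$, together with the coordinate projectors of rank at most $(3\sqrt\mu)^{1/2}n$. This family is thin and does not depend on $W$. Its convex hull contains $N$ and $\mathrm{Id}-P$. So Lemma 5.2 gives, for each fixed bounded Lipschitz $g$,
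$$U^\top g(W)U\approx\bar g\,\mathrm{Id},\qquad Ng(W)U\approx\bar gNU,\qquad(\mathrm{Id}-P)g(W)U\approx0.$$

Let $z=z(\theta)$. Choose a compactly supported Lipschitz function $q$ equal to $b/(z-t)$ on $[-2,2]$, with $b$ such that $\int q^2d\nu_0=1$. Then $\bar q=b/\theta$, and
$$\int(z-t)q^2\,d\nu_0=b\bar q=\theta\bar q^2 .$$
For $V=q(W)U$ we obtain $V^\top V\approx\mathrm{Id}$ and $PV\approx V$, as well as
$$V^\top WV\approx(z-\theta\bar q^2)\,\mathrm{Id},\qquad V^\top NV\approx\bar q^2U^\top NU\succeq\theta\bar q^2\,\mathrm{Id}.$$
Lemma 5.3 gives $(W\odot K)V\approx0$.

The polar factor $\tilde V$ of $V$ has orthonormal columns and satisfies $\tilde V\approx V$. All matrices in (2) have bounded norm. Therefore
$$\|Y_1\odot Q_1\|_{(R)}\ge\tfrac1R\operatorname{tr}\tilde V^\top(Y_1\odot Q_1)\tilde V\ge z-O(R^{-1/6})-o(1).$$
Since $z>2$, this contradicts (1) for large $R$. ∎

**Lemma 5.7 (Push-out).** Let $\Pi_+$ project onto the eigenvectors of $N$ with eigenvalue at least $1+4\delta$. Then $\|\Pi_+\bar x\|^2\ge\delta/C-o(1)$.

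*Proof.* Let $X=Q^*\odot\bar x\bar x^\top$. Then $\|X\|_*\le\kappa$ and $\|X-\bar x\bar x^\top\|_F=o(1)$. The matrices $Q_0,Q_1,Q^*$ have bounded entries and lie within Frobenius distance $o(n)$ of $J$. As $X$ vanishes on the shape,
$$\langle N,X\rangle=\frac{\sigma}{n^2}\sum_{ij}(Q_0\odot Q_1\odot Q^*)_{ij}=\sigma+o(1).$$

Write $N=N'+L$, where $N'$ has the eigenvalues of $N$ clipped to $[-1-4\delta,\,1+4\delta]$. By Lemma 5.6, $\|L\|_F=O(1)$. Thus
$$\bar x^\top L\bar x=\langle L,X\rangle+o(1)\ge\sigma-\kappa(1+4\delta)-o(1)=\kappa\delta-o(1).$$
The claim follows because $L\preceq\|N\|\,\Pi_+$ and $\|N\|\le\kappa C$. ∎

**Lemma 5.8 (The subspace).** We have $\dim S=o(n)$ and $\|\Pi_S^\perp N\Pi_S^\perp\|\le1+2\delta$.

*Proof.* The matrix $K$ is independent of $Y_2$, so $Y_2\odot K=M\odot K+o(1)$ by Fact 4.2(2). Since $M\odot K$ is thin, this and Lemma 5.4 bound the dimension.

Now $N=PMP-M\odot K$. Every unit vector $u\perp S$ satisfies $Pu=u$ and $|u^\top(M\odot K)u|\le\delta/2+o(1)$. It also satisfies $|u^\top Mu|\le1+\delta+o(1)$, by Lemma 5.4. ∎

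*Proof of Theorem 1.4.* Let $\phi:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $1+3\delta$ and to $1$ above $1+4\delta$. Put $w=\phi(N)\bar x$. Lemma 5.8 gives
$$(1+3\delta)\|w\|^2\le w^\top Nw\le(1+2\delta)\|w\|^2+2\kappa C\,\|w\|\,\|\Pi_Sw\|.$$
With Lemma 5.7, this shows $\|\Pi_Sw\|\ge4\eta$ for a constant $\eta=\eta(\delta,\kappa,C)>0$.

Choose $p$ within $\eta$ of $\phi$ on $[-\kappa C,\kappa C]$. Since $\phi(N)$ has rank less than $R$, the matrix $A=p(N)\Pi_S$ satisfies
$$\|A^\top\bar x\|\ge3\eta,\qquad s_{R+1}(A)\le\eta.\tag{3}$$

Condition on $Y_0,Y_1,Y_2$. For distinct spare copies $Z_1,\dots,Z_k$ and fixed thin $B,B'$,
$$B(Z_1\cdots Z_k-N^k)B'=\sum_j(BZ_1\cdots Z_{j-1})\,(Z_j-N)\,(N^{k-j}B')=o(1).$$
Indeed, the outer factors of the $j$-th term are thin and independent of $Z_j$, so Lemma 5.2(1) applies. Both $\Pi_S$ and $\bar x^\top$ are thin. Hence
$$A_1^\top A_2=A^\top A+o(1),\qquad\bar x^\top A_3=\bar x^\top A+o(1).$$

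Let $\Pi'$ project onto the $R$ singular vectors of step 5. By (3), $\|A^\top A(\mathrm{Id}-\Pi')\|\le\eta^2+o(1)$, and so $\|A(\mathrm{Id}-\Pi')\|\le\eta+o(1)$. Using (3) again, $\|\Pi'A_3^\top\bar x\|\ge\eta$. With probability at least $1/R$ over $e$, we therefore have $|\langle y,\bar x\rangle|\ge\eta/\sqrt R$. Also $\|y\|\le C'$ for a constant $C'$.

Clipping the entries of $\sqrt n\,y$ at $\pm\Lambda$ changes $\langle y,\bar x\rangle$ by at most $\|y\|^2/\Lambda$. Take $\Lambda=2C'^2\sqrt R/\eta$. On the event above,
$$\big|\mathbb E[\langle\hat x,x\rangle\mid y]\big|\ge\frac{\eta n}{2\Lambda\sqrt R}.$$
So $\mathbb E\langle\hat x,x\rangle^2\ge\Omega(n^2)$. ∎

## A Appendix organization

Appendix B proves a general low-degree lower bound and deduces Theorem 1.5. Appendices C and D prove Theorems 1.6 and 1.7. Appendix E proves the random matrix lemmas.

## B Low-degree lower bound

**Theorem B.1.** Fix $\rho\in(0,1)$, $\xi\in(0,\frac12]$ and $C$. Let $m$ be a symmetric $n\times n$ matrix such that, for all $a,b$ and $j\ge1$,
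$$|m_{ab}|\le Cn^{-1/2-\xi},\qquad\sum_b|(m^j)_{ab}|\le C\rho^j .$$
Let $x$ be uniform and let $\pi$ be an independent uniform permutation. For $i<j$, let $Y_{ij}=x_ix_jm_{\pi(i)\pi(j)}+W_{ij}$. Then every polynomial $f$ of degree less than $L=\lfloor n^{\xi/4}\rfloor$ satisfies
$$\mathbb E[f(Y)x_1x_2]^2\le O(n^{-\xi/2})\,\mathbb Ef(Y)^2 .$$

If $m_{ab}=\sigma/n$ outside $H$, this is an oblivious $H$-corruption. We leave the diagonal of $Y$ uncorrupted, so it carries no information.

*Proof.* Consider multigraphs $\alpha$ on $[n]$ with one special edge $e_0=\{1,2\}$ and $\ell(\alpha)\le L$ edges in total. We ignore isolated vertices. Put $Z_{e_0}=x_1x_2$, and $Z_{ij}=x_ix_j\,n\,m_{\pi(i)\pi(j)}$ for ordinary edges. Let $\mathrm{cum}(\alpha)$ be the joint cumulant of $(Z_e)_{e\in\alpha}$. Theorem 2.2 of [SW22], applied to $\sqrt n\,Y$, states that
$$\frac{\mathbb E[f(Y)x_1x_2]^2}{\mathbb Ef(Y)^2}\le\sum_\alpha n^{1-\ell(\alpha)}\,\mathrm{cum}(\alpha)^2.\tag{4}$$
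(The target there is a function of the signal. Replacing $x_1x_2$ by its conditional expectation given the signal changes neither side.)

Call a multigraph *even* if all its degrees are even. Let $c(\beta)$ be the dimension of its cycle space.

*Step 1: independent labels.* Let $\beta$ be even, with loops allowed. Let $t(\beta)$ be the expectation of $\prod n\,m_{\pi(i)\pi(j)}$ over its ordinary edges, when the labels $\pi(i)$ are independent and uniform. We claim that
$$|t(\beta)|\le\rho^{\ell(\beta)}\Theta^{c(\beta)}\quad\text{for some }1\le\Theta=O(n^{1/2-\xi}).\tag{5}$$

We may assume that $\beta$ is connected, and write $c=c(\beta)$. At most $c-1$ vertices have degree above $2$. Cut $\beta$ at these vertices and at the endpoints of $e_0$, if present. If there is no such vertex, cut at an arbitrary one. This leaves at most $2c$ paths.

Summing over interior labels turns a path of length $j$ into the matrix $m^j$, and we represent $e_0$ by $J/n$. These matrices have absolute row sums $O(\rho^j)$ and entries $O(\rho^jn^{-1/2-\xi})$. Choose a spanning tree of the paths. Bound the $c$ paths outside it by their largest entries, and sum over the tree from its leaves.

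The sum of $\prod m$ over all labels is then at most $n\rho^{\ell(\beta)}O(n^{-1/2-\xi})^c$ in absolute value. Since $t(\beta)$ is $n^{c-1}$ times this sum, (5) follows.

*Step 2: from independent labels to a permutation.* For a function $g$ of the labels and signs of $v$ vertices, and a complex number $u$, define
$$\mathbb E_ug=\prod_{j<v}(1-ju)^{-1}\sum_\lambda\omega(\lambda)\,u^{v-|\lambda|}\,\mathbb E_\lambda g,\qquad\omega(\lambda)=\prod_{B\in\lambda}(-1)^{|B|-1}(|B|-1)!.$$
Here $\lambda$ ranges over the partitions of the vertices. Under $\mathbb E_\lambda$ each block receives one independent uniform label, and all signs stay independent.

By Möbius inversion, $\mathbb E_{1/(kn)}$ samples the labels without replacement from $k$ copies of $[n]$. So $u=1/n$ is our model. Moreover, $\mathbb E_ug$ is unchanged by adding unused vertices, since this identity of rational functions holds for infinitely many $u$. Let $\mathrm{cum}_u$ be the cumulant formed from $\mathbb E_u$.

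The signs force $\mathbb E_u\prod_{e\in\beta}Z_e=0$ unless $\beta$ is even. Identifying two vertices keeps a multigraph even and raises $c$ by at most one. Also $\sum_\lambda|\omega(\lambda)|y^{v-|\lambda|}=\prod_{j<v}(1+jy)$. For $|u|\le u_0:=1/(\Theta L^2)$, inequality (5) therefore gives
$$\Big|\mathbb E_u\prod_{e\in\beta}Z_e\Big|\le4\rho^{\ell(\beta)}\Theta^{c(\beta)}.$$

In the moment expansion of $\mathrm{cum}_u(\alpha)$, only partitions of the edges into even parts contribute. In particular $\alpha$ must be even. Write $c=c(\alpha)$ and $\ell=\ell(\alpha)$. The parts have independent cycle spaces, so there are at most $c$ of them and their values $c(\beta)$ sum to at most $c$.

Each of the at most $2c$ paths of $\alpha$ lies in a single part. A partition into $k$ parts has coefficient $\pm(k-1)!$, so the coefficients have total size at most $\sum_{k\le c}k^{2c-1}\le L^{2c}$. Hence
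$$|\mathrm{cum}_u(\alpha)|\le\rho^\ell(4\Theta L^2)^c\quad\text{for }|u|\le u_0.\tag{6}$$

*Step 3: disconnected multigraphs.* Suppose that $\alpha$ has $h\ge2$ components. We claim that $\mathrm{cum}_u(\alpha)$ vanishes to order at least $h-1$ at $u=0$.

The cumulant is the coefficient of $\prod_ez_e$ in the formal series $\log\mathbb E_u\prod_e(1+z_eZ_e)$. The prefactor in $\mathbb E_u$ does not involve $z$ and can be dropped. Group the partitions $\lambda$ by the way they link the components. The remaining sum becomes $\sum_{\mathcal B}\prod_{B\in\mathcal B}\psi_B$, over the partitions $\mathcal B$ of $[h]$.

Each $\psi_B$ involves only the variables of the components in $B$, and is divisible by $u^{|B|-1}$. Each $\psi_{\{a\}}$ has constant term $1$. Put $\psi'_B=\psi_B/\prod_{a\in B}\psi_{\{a\}}$. The logarithm equals
$$\sum_a\log\psi_{\{a\}}+\log\sum_{\mathcal D}\prod_{B\in\mathcal D}\psi'_B,$$
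where $\mathcal D$ ranges over the families of disjoint sets of size at least $2$, including the empty family.

The sum over $\mathcal D$ factorizes when restricted to two collections of sets with disjoint unions. So the expansion of its logarithm in the $\psi'_B$ contains only monomials whose sets form a connected hypergraph. A monomial that involves every $z_e$ must cover $[h]$. Its order in $u$ is then at least $\sum(|B|-1)\ge h-1$, as claimed.

The Schwarz lemma and (6) now give, for all $h\ge1$,
$$|\mathrm{cum}(\alpha)|\le\rho^\ell(4\Theta L^2)^c(\Theta L^2/n)^{h-1}.$$

*Step 4: counting.* An even $\alpha$ with parameters $\ell,c,h$ has $\ell+h-c$ vertices. List Euler tours of its components, beginning with $e_0$. This gives a sequence of $\ell$ vertices that starts with $1,2$ and has $h-1$ breaks and $c-h$ repeated entries. So there are at most $n^{\ell+h-c-2}L^{2c}$ such $\alpha$.

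The right side of (4) is thus at most
$$\sum_{\ell,c,h\ge1}\rho^{2\ell}\Big(\frac{16\Theta^2L^6}{n}\Big)^c\Big(\frac{\Theta^2L^4}{n}\Big)^{h-1}=O(n^{-\xi/2}).\qquad∎$$

*Proof of Theorem 1.5(1).* The algorithm follows from Theorem 1.4 and Claim 4.3.

For the lower bound, let $n=q^{4r}$ and split $[n]$ into equal cells indexed by $[q]^r$. Let $H$ join two vertices if their cells agree in some coordinate. Then $H$ is a union of $r$ graphs, each made of disjoint cliques of size $n/q$.

Put $T=(\frac2qJ_q-\mathrm{Id}_q)^{\otimes r}$ and $\rho=\sigma/2^r<1$, and let
$$m_{ab}=\rho\,\frac{q^r}{n}\,T_{\mathrm{cell}(a),\mathrm{cell}(b)} .$$
This equals $\sigma/n$ outside $H$, and $|m_{ab}|\le n^{-3/4}$. Since $T^2=\mathrm{Id}$, the absolute row sums of $m^j$ are at most $3^r\rho^j$. Theorem B.1 applies. ∎

*Proof of Theorem 1.5(2).* Fix $H=H_q$ on $k$ vertices, and write $\vartheta=\vartheta(H)$.

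Suppose that $\rho=\sigma/\vartheta<1$. Take $T=\vartheta J/k+F$ with $F$ supported on $H$ and $\|T\|\le1$. Let $m_{ab}=\rho\frac knT_{\mathrm{cell}(a),\mathrm{cell}(b)}$. Its entries are at most $k/n$ in size, and the absolute row sums of $m^j$ are at most $\sqrt k\rho^j$. Theorem B.1 applies.

For the algorithm, duality of the operator and nuclear norms gives a symmetric $Q$ that vanishes on $H$, with $\langle Q,J\rangle=k^2$ and $\|Q\|_*\le k\vartheta$. Average $Q$ over the automorphisms. Then $|Q|=(Q^2)^{1/2}$ has a constant diagonal, of value at most $\vartheta$, so $\gamma_2(Q)\le\vartheta$.

Also $Q\mathbf 1=k\mathbf 1$, and every eigenvalue of $Q$ on $\mathbf 1^\perp$ has multiplicity at least $q$. Hence
$$\|Q-J\|_F^2\le\|Q-J\|\,\|Q-J\|_*\le k^2\vartheta^2/q .$$
The blow-up of $Q$ is a $(\vartheta,\vartheta^2/q)$-mask. Apply Theorem 1.4 with a fixed $\kappa$ strictly between $\lim\vartheta(H_q)$ and $\sigma$. ∎

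## C Shapes that preserve the KS threshold

Let $\mathrm{SDP}(A)=\max\{\langle A,X\rangle:X\succeq0,\ X_{ii}=1\}$.

**Fact C.1 (Push-out effect [MS16], as restated in [DdHS23]).** For $\sigma>1$ there is $\Delta>0$ such that $\mathrm{SDP}(Y^0)\ge(2+\Delta)n$ and $\mathrm{SDP}(W)\le(2+\Delta/2)n$ with high probability. This holds in $\mathbb Z_2$ synchronization, and in the block model for $d\ge d_0(\sigma)$.

Any $X\succeq0$ with $X_{ii}\le1$ and $\langle X,xx^\top\rangle\ge\Omega(n^2)$ gives weak recovery. Raise its diagonal to $1$, and let $\hat x$ be the signs of a sample from $N(0,X)$. Then $\mathbb E\,\hat x\hat x^\top=\frac2\pi(\arcsin X_{ij})_{ij}\succeq\frac2\pi X$.

*Proof of Theorem 1.6(1).* Let $\tau=o(1)$ be a positive upper bound on the cover number. Clip the entries of $Y$ at $\pm\log n/\sqrt n$, which changes no clean entry. Outside $\tau n$ rows and columns, $Y-Y^0$ now has entrywise $\ell_1$ norm at most $4\tau n$.

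Discard also the rows of this submatrix with $\ell_1$ norm above $\sqrt\tau$. This leaves a set $I$, used only in the analysis, with $|I^c|=o(n)$ and $\|(Y-Y^0)_I\|=o(1)$. Here $A_I=A\odot\mathbf 1_I\mathbf 1_I^\top$.

The algorithm maximizes $\langle Y,X\rangle$ subject to
$$X\succeq0,\qquad X_{ii}\le1,\qquad\|Y\odot X\|\le\sigma+3 .$$
Every matrix $A$ satisfies $|\langle A-A_I,J\rangle|\le2\|A\|\sqrt{n|I^c|}$. If $X^0$ attains $\mathrm{SDP}(Y^0)$, then $X^0_I$ is feasible. Taking $A=Y^0\odot X^0$ shows that its value is at least $(2+\Delta-o(1))n$.

For the optimizer $X$, taking $A=Y\odot X$ then gives $\langle Y^0,X_I\rangle\ge(2+\Delta-o(1))n$. Since $\langle W,X_I\rangle\le(2+o(1))n$, we conclude that $\langle X,xx^\top\rangle\ge(\Delta/\sigma-o(1))n^2$. ∎

*Proof of Theorem 1.6(2).* Let $H'$ be a maximal subgraph of $H_n$ with degrees at most $D$, and let $B$ be its set of vertices of degree $D$. Then $|B|\le2e(H')/D$ and $H_n-B\subseteq H'$. So $\tau\le3e(H')/(nD)$.

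Let $P$ be the adjacency matrix of $H'$ divided by $D$. Put $v=\mathbf 1/\sqrt n$ and $a_k=v^\top P^kv$. Then $a_1\ge2\tau/3$. The $a_k$ are nonnegative and nonincreasing, because $P$ is substochastic. Hence
$$v^\top(\mathrm{Id}+P/2)^{-1}v=\sum_k(-\tfrac12)^ka_k\le1-\frac{a_1}{4}\le1-\frac\tau6 .$$

Set $\rho=\sigma(1-\tau/6)<1$ and $m=\sigma vv^\top-\frac\rho2P$. The last inequality gives $m\preceq\rho\,\mathrm{Id}$. Also $m\succeq-\frac\rho2\mathrm{Id}$, so $\|m\|\le\rho$. Expanding at the first occurrence of $vv^\top$,
$$m^j=(-\tfrac\rho2P)^j+\sigma\sum_{k<j}(-\tfrac\rho2P)^k\,vv^\top m^{j-1-k}.$$

The absolute row sums of $vv^\top m^i$ are at most $\|m^iv\|\le\rho^i$. So those of $m^j$ are at most $\rho^j+2\sigma\rho^{j-1}$. The entries of $m$ are $O(1/D)$, and they equal $\sigma/n$ outside $H_n$. Theorem B.1 applies. ∎

## D Adaptive adversaries and the stochastic block model

Let $\|A\|_{Gr}=\max\{\langle A,X\rangle:\gamma_2(X)\le1\}$. By Fact 4.1, this is at most $2\max s^\top At$ over sign vectors.

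Let $\mathcal E$ be a fixed family of at most $e^{bn}$ symmetric sets of pairs, each of size at most $an^2$, where $b\ge1$. As in [GV16], Bernstein's inequality and a union bound over $s,t,E$ give
$$\max_{E\in\mathcal E}\|W\odot\mathbf 1_E\|_{Gr}\le O\big(\sqrt{ab}+b/\sqrt d\big)\,n.\tag{7}$$
The second term is absent in the Gaussian model. In particular, $\|W\|_{Gr}=O(n)$.

*Proof of Theorem 1.7(1).* Let $\tau=1/k^2$. In Claim 4.3, merge the components into at most $2k$ groups of size at most $n/k$. Every allowed shape then lies in a member of a fixed family $\mathcal E$ with $a=3r/k$ and $b=r\log(2k+1)$.

Choose $k$ large, and then $d_0$ large. By (7), all $E,E'\in\mathcal E$ satisfy $\|Y^0\odot\mathbf 1_{E\cup E'}\|_{Gr}\le\Delta n/8$.

The estimator chooses $E\in\mathcal E$, and $X\succeq0$ with unit diagonal, to maximize
$$\min_{E'\in\mathcal E}\langle Y\odot\mathbf 1_{(E\cup E')^c},X\rangle .$$
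Let $E^*\in\mathcal E$ contain the true shape. Taking $E=E^*$ shows that the optimum is at least $\mathrm{SDP}(Y^0)-\Delta n/8$. Taking $E'=E^*$ shows that the optimizer has $\langle Y^0,X\rangle\ge\mathrm{SDP}(Y^0)-\Delta n/4$. Fact C.1 gives $\langle X,xx^\top\rangle\ge\Delta n^2/(4\sigma)$. ∎

*Proof of Theorem 1.7(2).* We may assume that $\mu\le1\le\kappa$. Minimize $\|Y\odot X-\frac\sigma nJ\|_{Gr}$ subject to $\gamma_2(X)\le\kappa$ and $\|X\|_F\le(1+\sqrt\mu)n$.

Let $Q$ be the mask. The point $X^*=Q\odot xx^\top$ is feasible, and
$$Y\odot X^*-\tfrac\sigma nJ=W\odot X^*-\tfrac\sigma n(J-Q).$$
So the optimum is $O(\kappa+\sigma\sqrt\mu)n$. Testing the optimizer $X$ against $Q$ gives
$$\langle Y\odot X,Q\rangle\ge\sigma n-O(\kappa^2+\kappa\sigma\sqrt\mu)\,n .$$
Since $Y\odot Q=Y^0\odot Q$, the left side is at most $\frac\sigma n\langle X,xx^\top\rangle+O(\kappa^2+\sigma\sqrt\mu)n$.

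Together with the bound on $\|X\|_F$, this yields $\|X-xx^\top\|_F^2\le O(\kappa\sqrt\mu+\kappa^2/\sigma)n^2$. Output the signs of a uniformly random row of $X$. ∎

*Proof of Theorem 1.7(3).* Take $q>1/\tau$ and $d\ge(2q)^{2r}$. Consider $2q^r$ equal communities with labels $(x_i,b_i)\in\{\pm1\}\times[q]^r$ and edge probabilities
$$\frac dn\Big(1+\varepsilon x_ix_j\prod_{a\le r}\big(1-\tfrac q2\mathbf 1[b_{ia}=b_{ja}]\big)\Big).$$
These are nonnegative because $\varepsilon q^r\le1$.

Every community has expected degree $d$. The other eigenvalues of the mean matrix are $0$ and $\pm\varepsilon d/2^r$. So this model is strictly below its KS threshold when $\varepsilon^2d<4^r$.

An adversary produces it from the two-community model by resampling the pairs whose labels $b_i,b_j$ agree in some coordinate. These pairs form $r$ graphs of treewidth less than $\tau n$. ∎

## E Deferred proofs

*Proof of Lemma 5.2.* The map $W\mapsto g(W)$ is Lipschitz in the Frobenius norm. By rotation invariance and the semicircle law, $\|\mathbb EG\|=o(1)$. So for fixed unit vectors $u,v$ and $\eta>0$, Fact 4.2(1) gives $\mathbb P(|u^\top Gv|>\eta)\le e^{-\Omega(\eta^2n)}$.

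A thin matrix lies within $\eta$, in operator norm, of a matrix of rank $o(n)$. A union bound over nets of size $e^{o(n)}$ gives $\|AGB\|\le O(\eta)$ with high probability. Since $\|AGB\|$ is bounded and $\eta$ is arbitrary, part 1 follows.

For fixed $A,B\in\mathcal F$, the function $W\mapsto\|AGB\|_{(R)}$ has mean $o(1)$ and is $O(R^{-1/2})$-Lipschitz. Fact 4.2(1) and a union bound prove part 2 on $\mathcal F$. Convexity in each of $A$ and $B$ extends it to the convex hull. ∎

*Proof of Lemma 5.3.* We use Maurey's sampling method. Write $K=2\Gamma\,\mathbb E[st^\top]$, and let $\tilde K$ be the average of $k$ independent samples of $2\Gamma st^\top$. Each row and column of $\tilde K$ has expected squared norm at most $(a+4\Gamma^2/k)n$.

Call a row or column *heavy* if its squared norm exceeds $n/\sqrt k$. Each is heavy with probability $O(k^{-1/2})$. Let $K'=D\tilde KD'$, where the diagonal $0/1$ matrices $D,D'$ remove the heavy rows and columns. Then
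$$K-\mathbb EK'=\mathbb E[(\mathrm{Id}-D)\tilde K]+\mathbb E[D\tilde K(\mathrm{Id}-D')].$$

In the first term, entry $ij$ equals $2\Gamma\,\mathbb E[(1-D_{ii})s_i\cdot t_j]$, where $(s,t)$ is a random one of the $k$ samples. This is an inner product of random variables with $L^2$ norms $O(k^{-1/4})$ and $O(1)$. The second term is similar. So $\gamma_2(K-\mathbb EK')=O(k^{-1/4})$, and
$$\|W\odot K\|_{(R)}\le\max_{K'}\|W\odot K'\|_{(R)}+O(k^{-1/4})\,\|W\|.$$

The matrices $K'$ range over a fixed set of size at most $4^{kn}$. For each of them, $\|W\odot K'\|_{(R)}$ is $O(R^{-1/2})$-Lipschitz in $W$, and has mean $O(k^{-1/4})+o(1)$ by Fact 4.2(2). The maximum is therefore $O(k^{-1/4}+\sqrt{k/R})+o(1)$. Take $k=\lceil R^{2/3}\rceil$. ∎

*Proof of Lemma 5.4.* Let $z_0=z(1+\delta/2)>2$. By Weyl's inequality, the rank of $\Pi$ is at most the number of singular values of $M$ above $z_0-2-o(1)$. This number is $o(n)$.

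Let $A=|M|^{1/2}$. It is thin, since $\|A\|_F^2=\|M\|_*\le\sqrt n\,\|M\|_F$. Expand $A(M+W)^kA$ using $M=A\operatorname{sgn}(M)A$. Each term is a product of factors $AW^jA$ and $\operatorname{sgn}(M)$. By Lemma 5.2(1), $AW^jA=\big(\int t^jd\nu_0\big)|M|+o(1)$. Therefore
$$AY^kA=|M|\,p_k(M)+o(1)$$
for a polynomial $p_k$ that does not depend on $M$.

Taking $M=\rho ee^\top$ identifies $p_k(\rho)=\int t^kd\nu_\rho$. By polynomial approximation, every continuous $h$ satisfies
$$A\,h(Y)\,A=\psi(M)+o(1),\qquad\psi(\rho)=|\rho|\int h\,d\nu_\rho .$$

Choose $0\le h\le1$, with $h(t)=1$ for $|t|\le z_0$ and $h(t)=0$ for $|t|\ge z(1+\delta)$. For $|\rho|\le1+\delta$ we have $\psi(\rho)\le1+\delta$. For larger $|\rho|$, Fact 4.2(3) gives $\psi(\rho)=1/|\rho|\le1$. Since $\Pi^\perp\preceq h(Y)$,
$$\|\Pi^\perp M\Pi^\perp\|\le\|\Pi^\perp A\|^2=\|A\Pi^\perp A\|\le\|A\,h(Y)\,A\|\le1+\delta+o(1).\qquad∎$$
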